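# Continuous update of PageRank: Paying for what moves

Claude

*Autonomous unpublished manuscript*

## Abstract

The PageRank of a page is proportional to the expected number of visits it receives when one random walk is started from every page. We show how to keep all these visit counts within relative error $\varepsilon$ while the link matrix of an arbitrary directed graph changes entry by entry. The changes may depend on earlier answers. For $U$ updates, the expected number of arithmetic operations is $(U+V/\varepsilon)\,U^{o(1)}$, where $V$ is the total variation of the logarithms of the visit counts, weighted by the degrees. The bound holds whenever $\log(1/\varepsilon)$ and $\log(1/(1-c))$ are $U^{o(1)}$, where $c$ is the damping factor. Under the same condition, a crawler that fetches each page once and finds $n$ pages and $m$ links can know every PageRank after every fetch at total cost $(n+m)^{1+o(1)}/\varepsilon$. For explicitly stored visit counts, the general bound is optimal in the worst case up to the subpolynomial factor.

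## 1 Introduction

A search engine has to rank pages while its copy of the Web is still changing. Let $Q$ be the hyperlink matrix of that copy: $Q_{ij}=1/k$ if $j$ is one of the $k$ links of page $i$, and $Q_{ij}=0$ otherwise. A page that has been discovered but not fetched is dangling, so its row is zero. Let $c\in(0,1)$ be the damping factor, and put $\alpha=1-c$ and $M=cQ$. The PageRank is

$$\pi_j=\frac{w_j}{\sum_i w_i},\qquad w=\mathbf 1(I-M)^{-1}.\tag{1}$$

Avrachenkov, Litvak, Nemirovsky and Osipova [3] built their complete path Monte Carlo method on (1). They proposed to run it continuously while the crawler delivers new data, but did not bound the cost of doing so. That cost is the subject of this paper.

We allow $M$ to be any nonnegative matrix whose row sums are always at most $c$. Initially there are no pages. An *update* either adds an isolated page or assigns a new value to one entry of $M$. It may depend on everything the algorithm has done so far. After each update the algorithm must hold an array $z$ with

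$$|z_j-w_j|\le\varepsilon w_j\quad\text{for all }j,\tag{2}$$

where $\varepsilon\le1/100$. With a running sum, $z_j/\sum_i z_i$ then gives any $\pi_j$ in constant time with relative error at most $3\varepsilon$.

Let $U$ be the number of updates. Let $d_j$ be one plus the number of entries in row or column $j$ that are ever nonzero. The *variation* of the sequence is

$$V=\sum_j d_jV_j,\qquad V_j=\sum_{t=1}^U\bigl|\ln w_j(t)-\ln w_j(t-1)\bigr|,$$

where $w_j=1$ before page $j$ is added. Our main result, Theorem 1, maintains (2) in expected time $\Gamma\cdot(U+V/\varepsilon)$, where

$$\Gamma=L^{O(1)}\exp O\bigl(\sqrt{\ln U\,\ln L}\bigr),\qquad L=\ln\frac{U}{\alpha\varepsilon}.\tag{3}$$

Time is counted in unit-cost real arithmetic. Note that $\Gamma=U^{o(1)}$ whenever $L=U^{o(1)}$, and in particular when $\alpha$ and $\varepsilon$ are polynomially small. During a crawl $w$ only increases, so $V$ is nearly linear in the size of the graph, whatever the order of fetching.

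Bahmani, Chowdhury and Goel [4] maintained the Monte Carlo walks efficiently when links arrive in random order. For arbitrary order, Jayaram, Łącki, Mitrović, Onak and Sankowski [10] proved that explicit factor-two estimates can require $n^{2-\delta}$ time over $O(n)$ link insertions, for any fixed $\delta>0$. They gave a fast algorithm for undirected graphs and nonadaptive updates, and asked about guarantees beyond the worst case. Theorem 1 is such a guarantee, valid for every directed graph.

Both stored walks and the methods that push residuals one page at a time [2, 13, 14] have cost bounds polynomial in $1/\alpha$. Static solvers avoid this dependence [1, 8], but calling one after every update takes quadratic total time. Dynamic Laplacian solvers [9], and the recent almost linear algorithm for incremental effective resistances [15], concern undirected graphs. We know of no earlier subpolynomial amortized bound for directed graphs with polynomially small $\alpha$, even for a crawl.

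Several of our tools have precedents. The residual invariant is that of [2, 13, 14]. Solving again near a change goes back at least to [6], and rebuilding on geometric scales to [5]. Letting each page absorb some mass is the rule of the divisible sandpile [11]. The closest technique is that of Li, Xu, Yang and Zhou [12]. They compute one personalized PageRank vector of a fixed undirected graph by recursive solves on smaller subgraphs, leaving some residual at each vertex and charging work to the growth of the solution. The main new ingredient here is a choice of absorbing capacities for directed graphs (Lemma 3). These capacities are small enough to preserve relative accuracy at all pages, and large enough that filling them pays for the work.

Section 2 describes the algorithms and Section 3 analyzes them. Section 4 applies the result to crawling and gives a lower bound. Section 5 concludes. The proof of the auxiliary Theorem 2 is in the Appendix.

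## 2 Update algorithms

The method of [3] stops a walk when it reaches a dangling page. When that page is fetched, one can simply resume the walk. If the crawl does not depend on the walks, the whole crawl therefore costs as much as one simulation on the final graph. This is already satisfactory for fixed $c$ and $\varepsilon$. However, walks can have length of order $1/\alpha$, and their number grows like $\varepsilon^{-2}$. We keep the idea of mass that waits and is resumed later, but move the mass in bulk with a linear solver.

**Notation and the static solver.** Vectors are rows unless stated otherwise. Inequalities and quotients of vectors are entrywise. The *size* of a matrix is its number of indices plus the number of entries that have been nonzero so far. We assume that a bound $N>2U$, $N\ge8$, is known, and remove this assumption in Section 3.

Let $A\ge0$ have spectral radius below one, and let $Z=(I-A)^{-1}$. A *subsolution* of $x=b+xA$ is a vector $v\le b+vA$, and it satisfies $v\le bZ$. Supersolutions satisfy the reverse inequalities. The entrywise maximum of subsolutions is a subsolution.

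We use one external result: Theorem 2 of [1], implemented with the solver of [8]. Suppose that $A\ge0$ has size $k$, and that its row sums, or its column sums, are at most $c$. Given $f$ and $\gamma\in(0,1/2)$, in time $k\log^{O(1)}(k/(\alpha\gamma))$ one finds, with probability at least $1/2$, a vector $v$ with $\|f-v(I-A)\|_2\le\gamma\|f\|_2$.

Given $b\ge0$ and $\xi>0$, put $\zeta=\xi\alpha/(2k)$. Apply this result to $f=b-\zeta\mathbf 1$, repeating until all residual entries have absolute value at most $\zeta$. Then $0\le b-v(I-A)\le2\zeta\mathbf 1$. Since $\mathbf 1Z\le(k/\alpha)\mathbf 1$, the positive part of $v$ is a nonnegative subsolution within $\xi\mathbf 1$ of $bZ$. We call this a *solve with error $\xi$*. Its output is always correct, and it is our only use of randomness.

**Small steps.** Write $G=(I-M)^{-1}$, and note that $\mathbf 1\le w\le(N/\alpha)\mathbf 1$. If $M_{ik}$ changes by $\pm\Delta$, and primes denote the new values, then

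$$w'-w=\pm w_i\Delta\,G'_{k\cdot}.\tag{4}$$

We divide each entry update into $O(L)$ *steps*, each changing every $w_j$ by a factor of at most $1.01$. To do so, apply a fraction $\lambda$ of the update and put $t=\lambda/(1-\lambda)$. By Cramer's rule, $w_j$ is a ratio of two affine functions of $\lambda$ that are positive on $[0,1]$. Hence $|d\ln w_j/d\ln t|\le1$. Let $t$ run through a geometric sequence of ratio $1.01$, from $t_0=\alpha^2/(100N)$ until it exceeds $1/t_0$. The first step, from $\lambda=0$, and the last, to $\lambda=1$, are small by (4). The division does not change $V$, because $w$ is monotone in $\lambda$.

**Waiting mass.** Besides $z$ we keep vectors $r^+,r^-\ge0$ with

$$\mathbf 1+zM-z=r^+-r^-.$$

With $r=r^++r^-$, this gives

$$|w-z|\le rG.\tag{5}$$

A new page gets $z_j=1$ and $r_j^\pm=0$. A step that changes $M_{ik}$ by $\pm\Delta$ adds $z_i\Delta$ to $r^\pm_k$.

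Put $h=\lceil\log_2N\rceil$ and $\eta=\varepsilon/(13h)$. To *flush* a set $B$ of pages, solve the two systems with matrix $M_{BB}$ and sources $r^\pm_B$, each with error $\eta/8$. Extend the outputs $\delta^\pm$ by zero, and set

$$z\leftarrow z+\delta^+-\delta^-,\qquad r^\pm\leftarrow r^\pm-\delta^\pm(I-M).$$

The residuals stay nonnegative. We say that the flush *pushes* $\delta=\delta^++\delta^-$. It lowers $rG$ by exactly $\delta$. Its cost is $L^{O(1)}\operatorname{vol}(B)$, where $\operatorname{vol}(B)$ is the sum of the $d_j$ over $B$, counting only entries seen so far.

We flush small sets often and large sets rarely. The run of each level $\ell=1,\dots,h$ is divided into *phases*. In each phase the level has a *detector*, described in Algorithm 3, which supplies a vector $\tilde x$.

**Algorithm 1 (Nested flushes).** *Keep sets $B_0\subseteq\dots\subseteq B_h$, where $B_h$ contains all pages and the other sets are initially empty. After each step, do the following for $\ell=h,\dots,1$.*

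1. *Bring detector $\ell$ up to date. Flag every $j\in B_\ell\setminus B_{\ell-1}$ with $\tilde x_j\ge2\eta z_j$, that is, add it to $B_{\ell-1}$.*
2. *If $\operatorname{vol}(B_{\ell-1})\ge2^{\ell-1}$, flush $B_\ell$, empty $B_{\ell-1},\dots,B_0$, and start new phases at levels $\ell,\dots,1$. Then bring the higher detectors up to date and leave the loop.*

**Growing systems.** A detector needs only constant accuracy, and it solves a more special problem. A *growing system* is an initially empty system $x=b+xA$, with $A\ge0$ of row sums at most $c$, together with an estimate $\tilde x$. There are four operations:

- create an isolated index with a positive source $b_j$;
- increase a source $b_j$;
- increase an entry $A_{ij}$;
- *cut* an entry: add $\tilde x_iA_{ij}$ to $b_j$, and set $A_{ij}=0$.

A cut keeps the mass known to have crossed a link and stops any further mass. We assume that the size stays below $N$, and that $b\ge\beta\mathbf 1$ and $x\le R\beta\mathbf 1$ at all times, for known $\beta$ and $R$.

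The algorithm is recursive, with a depth $\kappa$ to be chosen later. Put $K=N^{1/\kappa}$, $\mu=1/(16\kappa)$ and $H=1+\ln N$. An instance of depth $t$ handles systems of size below $K^t$, so an instance of depth zero stays empty. Each instance has its own phases.

**Algorithm 2 (Absorb and recurse, depth $t\ge1$).** *At the start of a phase, let the system be $(b^0,A^0)$ and put $Z^0=(I-A^0)^{-1}$. Let $v$ be the maximum of $b^0$, the previous estimate, and a solve with error $\mu\beta/N$. Let $a_i$ be one plus the number of entries of row $i$ that have been nonzero so far. For the column vector $\psi=Z^0(a/v)^{T}$, compute $\hat\psi$ with $\psi\le\hat\psi\le2\psi$, and put*

$$s_i=\frac{\mu a_i}{2H\hat\psi_i},\qquad\theta_i=0.$$

*Treat an index created during the phase as isolated and present from its start, with $v_j=b_j$, $a_j=1$ and $\hat\psi_j=\psi_j=1/b_j$.*

*During the phase, put $e=b-b^0+v(A-A^0)$ and $\Theta=\operatorname{diag}(\theta)$. Use a fresh instance of depth $t-1$ to maintain an estimate $\tilde y$ for the inner system*

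$$y=s+e+y\,\Theta A.\tag{6}$$

*Create an index in that instance only when it first has $e_j>0$ or meets a nonzero entry of $\Theta A$.*

*After each operation, pass the change on to the inner instance. Then, while some inner index has $(1-\theta_i)\tilde y_i\ge4s_i$, halve $1-\theta_i$ and pass on the increased entries. Output $\tilde x=v+\tilde y\Theta$. If at any point the inner size would reach $K^{t-1}$, discard the inner instance and start a new phase instead.*

Thus index $i$ absorbs an amount of order $s_i$ of new mass and forwards the rest.

The inner system is itself a growing system. A cut of $A_{ij}$ increases $e_j$ by $(\tilde x_i-v_i)A_{ij}=\tilde y_i\theta_iA_{ij}$, which is exactly a cut in (6). All other changes to (6) are increases.

**The detectors.** Fix a phase of level $\ell$ of Algorithm 1. Write $B=B_\ell$, a set that only grows during the phase. Let a superscript $0$ denote values at the start of the phase, after the flush that opens it. Let $u$ be the total pushed since then. For each entry $(i,k)$, define the following sums over the phase so far, each term taken at the time of its event:

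$$D_{ik}=\sum_{\text{steps at }(i,k)}z_i\Delta,\qquad J_{ik}=D_{ik}+\sum_{\text{flushes}}\delta_iM_{ik}.$$

Call page $i$ *hot* once $u_i\ge z_i^0/4$, and *cold* until then.

**Algorithm 3 (Detector).** *Put $\sigma=\eta\alpha/(2N)$. Run Algorithm 2 on a system with index set $B$ and sources $b_k=\sigma+r_k^0+\sum_iE_{ik}$, where $i$ ranges over all pages.*

- *For cold $i$, let $E_{ik}=D_{ik}/2$, and let $A_{ik}=M^0_{ik}$ if $i\in B$.*
- *Immediately after the flush that makes $i$ hot, cut the entries of row $i$. Count the mass that each cut adds to $b_k$ as part of $E_{ik}$.*
- *From then on, raise $E_{ik}$ to $J_{ik}$ whenever $J_{ik}$ is larger. If $k$ joins $B$ when $i$ is already hot, start with $E_{ik}=J_{ik}$ and $A_{ik}=0$.*

## 3 Complexity analysis

**Theorem 1.** *Let $0<\varepsilon\le1/100$. For any adaptively chosen sequence of updates that keeps $M$ nonnegative with row sums at most $c$, the guarantee (2) can be maintained after every update, with certainty. If there are at most $U$ updates and their variation is at most $V$, the expected total time is at most $\Gamma\cdot(U+V/\varepsilon)$, with $\Gamma$ as in (3). Neither $U$ nor $V$ need be known in advance.*

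The proof relies on the following result.

**Theorem 2.** *Consider a growing system with the bounds $N,\beta,R$ above, whose operations may be chosen adaptively. Put $L_0=\ln(NR/\alpha)$. For a suitable depth $\kappa$, Algorithm 2 maintains a subsolution $\tilde x\ge x/2$ that is nondecreasing in time, and it lists the entries that change. Its expected amortized time per operation is $L_0^{O(1)}\exp O(\sqrt{\ln N\ln L_0})$.*

**Proof.** See the Appendix.

We will show by induction on the steps that

$$rG\le\varepsilon w\quad\text{once a step has been processed.}\tag{7}$$

By (5), this implies (2). Adding an isolated page preserves (7). In the next two lemmas we assume that (7) held after all earlier steps.

**Lemma 1.** *At all times up to the end of the current step, $rG\le w/30$. In particular $|z-w|\le w/30$ and $rG\le z/29$. Moreover, for every $j$,*

$$\sum_{\text{flushes}}\frac{\delta_j}{w_j}\le4V_j,\qquad\sum_{\text{flushes}}\delta_j\le\frac{N^2}{\alpha}.\tag{8}$$

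**Proof.** Put $P=rG$. A step at $(i,k)$ gives

$$P'=P+(z_i\pm P_i)\Delta\,G'_{k\cdot}\le P+2|w'-w|,$$

by (4) and (7). Hence $P'\le w/100+2w'/100\le w'/30$. Flushes only lower $P$.

The ratio $P_j/w_j$ starts at zero. A step raises it by at most $3|w'_j-w_j|/w'_j\le4|\ln w'_j-\ln w_j|$, and a flush lowers it by $\delta_j/w_j$. This proves the first bound in (8). The second holds because the steps of one update raise $P_j$ by at most $2N/\alpha$ in total. ∎

Define $p^\ell=r_{B_\ell}(I-M_{B_\ell B_\ell})^{-1}$, extended by zero. This is what an exact flush of $B_\ell$ would push. We have $p^\ell\le p^h=rG$. In a fixed phase of level $\ell$, write $p=p^\ell$ and $Y=u+p$.

**Lemma 2.** *During the phase, $Y$ is nondecreasing and is unchanged by flushes at lower levels. The solution $x$ of the detector's system always satisfies $x\le Y+(\eta/2)\mathbf 1$ on $B$. When the detector is up to date, also $Y\le6\tilde x$ on $B$.*

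**Proof.** Put $F_{ik}=J_{ik}+p_iM_{ik}$. We have $r_k=r_k^0+\sum_iJ_{ik}-u_k$, and $p_k=r_k+\sum_ip_iM_{ik}$ for $k\in B$. Therefore

$$Y_k=r_k^0+\sum_iF_{ik},\qquad k\in B.\tag{9}$$

*Monotonicity.* A flush of a subset of $B$ replaces $p$ by $p-\delta$, so it changes neither $Y$ nor $F$. Enlarging $B$ increases $p$.

A step at $(i,k)$ leaves $p$ unchanged if $k\notin B$. Otherwise it adds to $p$ the multiple $(z_i\pm p_i)\Delta\ge0$ of row $k$ of $(I-M'_{BB})^{-1}$. In either case $F_{ik}$ grows by at least $(z_i-p_i)\Delta\ge0$. Thus $Y$ and all entries of $F$ are nondecreasing.

*Cold rows.* Let $i$ be cold, and let $\tau$ be the total variation of $M_{ik}$ in the phase so far. Throughout this time $|z_i-z_i^0|\le u_i<z_i^0/4$. Hence $D_{ik}\ge\frac34z_i^0\tau$ and $Y_i\le z_i^0/4+z_i/29\le\frac38z_i^0$. The definitions give $|F_{ik}-D_{ik}-Y_iM^0_{ik}|\le Y_i\tau$, and so

$$\tfrac12D_{ik}\le F_{ik}-Y_iM^0_{ik}\le\tfrac32D_{ik}.\tag{10}$$

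This still holds just after the flush that makes $i$ hot, since that flush changes none of its terms.

*Hot rows.* Let $i$ be hot, and let $\tau$ now be the variation of $M_{ik}$ up to the flush that made it hot. All pushes up to and including that flush used $M_{ik}\ge M^0_{ik}-\tau$. Thus

$$J_{ik}\ge\tfrac34z_i^0\tau+\tfrac14z_i^0(M^0_{ik}-\tau)_+\ge\tfrac14z_i^0M^0_{ik}.$$

Each event changes $z_iM_{ik}$ by at most the increment of $J_{ik}$. It follows that $z_iM_{ik}\le z_i^0M^0_{ik}+J_{ik}\le5J_{ik}$. Since $p_i\le z_i/29$,

$$J_{ik}\le F_{ik}\le2J_{ik}.\tag{11}$$

*Upper bound.* Let $\varphi=\sigma\mathbf 1(I-M^0)^{-1}\le(\eta/2)\mathbf 1$, treating pages added later as isolated. Put $A_{ik}=0$ for $i\notin B$. We claim that for every index $k$ of the detector and every page $i$,

$$E_{ik}+(Y_i+\varphi_i)A_{ik}\le F_{ik}+\varphi_iM^0_{ik}.\tag{12}$$

Summing (12) over $i$ and using (9) shows that $Y+\varphi$ is a supersolution. Hence (12) implies $\tilde x\le x\le Y+\varphi$.

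We check (12) by induction over events. For a cold row, or an entry about to be cut, it follows from (10). A cut replaces $(Y_i+\varphi_i)A_{ik}$ by $\tilde x_iA_{ik}$, which is no larger. For hot rows it then persists, because $F_{ik}$ is nondecreasing and $J_{ik}\le F_{ik}$. Increases not yet passed to the detector only make the left side smaller.

*Lower bound.* When the detector is up to date, (9)–(11) give $Y\le3b+YA$ on $B$. Thus $Y\le3x\le6\tilde x$. ∎

By (8) and Lemma 2, the detectors meet the assumptions of Theorem 2 with $\beta=\sigma$ and $R=(N/(\alpha\varepsilon))^{O(1)}$.

**Proof of Theorem 1.** We first prove (7). We claim that once a step has been processed,

$$p^\ell_j\le13\eta w_j\qquad\text{for all }\ell\ge1\text{ and }j\in B_\ell\setminus B_{\ell-1}.\tag{13}$$

If level $\ell$ did not start a new phase, then $j$ failed the flagging test, so $Y_j\le12\eta z_j\le13\eta w_j$. A later flush at a lower level does not change $Y$. If $B_\ell$ was flushed, then $p^\ell\le(\eta/4)\mathbf 1$. If a higher set was flushed, then $B_\ell$ is empty. This proves (13).

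Put $T=B_{\ell-1}$ and $C=B_\ell\setminus T$. Since $w_T\ge w_TM_{TT}+w_CM_{CT}$, inequality (13) gives

$$p^\ell_T-p^{\ell-1}_T=p^\ell_CM_{CT}(I-M_{TT})^{-1}\le13\eta w_T.$$

Thus $p^\ell\le p^{\ell-1}+13\eta w$. After processing, $B_0$ is empty, so $rG=p^h\le13h\eta w=\varepsilon w$. This is (7).

Next we count the flags. Suppose that $j$ is flagged in a completed phase of level $\ell$. Until it is flagged, $z_j=z_j^0$. By Lemma 2, from then on $Y_j\ge2\eta z_j^0-\eta/2\ge\eta z_j^0$.

The phase closes with a flush of a superset of $B_\ell$, which pushes at least $p_j-\eta/4$ at $j$. The total pushed at $j$ in the phase, including this flush, is therefore at least $\eta z_j^0/2$. Up to and including the flush that first reaches this total, Lemma 1 gives $w_j\le2z_j^0$. So the phase contributes at least $\eta/4$ to the first sum in (8).

Different phases of one level use different flushes in this count. Hence $j$ is flagged at most $1+16V_j/\eta$ times per level. The sum of $d_j$ over all flags is therefore at most

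$$W=h\,(N+16V/\eta).$$

When $B_\ell$ is flushed, $\operatorname{vol}(B_\ell)<2^\ell\le2\operatorname{vol}(B_{\ell-1})$, and $B_{\ell-1}$ consists of the pages flagged in the phase just closed. The flushed sets thus have total volume at most $2W$.

A detector needs $O(1)$ operations per step or new page, and $O(d_j)$ when page $j$ joins its set. After a flush of a set $T$, it needs $O(\operatorname{vol}T)$ operations, whether to restart or to adjust the rows in $T$. Values from the start of a phase are saved when first overwritten. In all there are $O(h(UL+W))$ detector operations. Theorem 2 now gives the time bound when $N=O(U)$.

If $U$ is unknown, double $N$ whenever it becomes too small, and replay the updates so far. This costs a factor $O(\log U)$.

Finally, all our bounds on the number and sizes of solves hold for every run. Each solve has its stated expected cost conditionally on the past. Adaptivity therefore does not affect the bound. ∎

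## 4 Consequences for crawling

Let $n$ be the final number of pages, and $m$ the number of entries that are ever nonzero.

**Corollary 1.** *Suppose that the updates form $k$ consecutive runs, in each of which the entries of $M$ only increase or only decrease. Then (2) can be maintained in expected total time $\Gamma\cdot(U+k(n+m)/\varepsilon)$, with $\Gamma$ of the form (3). In particular, an adaptive crawl that fetches each page at most once costs $\Gamma\cdot(n+m)/\varepsilon$.*

**Proof.** Within a run, each $w_j$ is monotone and lies in $[1,n/\alpha]$. Hence $V\le k(n+2m)\ln(n/\alpha)$. Fetching a page adds the pages it reveals and raises the entries of its row from zero. A crawl is therefore a single run with $U=n+m$. ∎

Adaptivity matters for the classical policy of fetching the page of highest current PageRank [7]. Keep the unfetched pages in a heap ordered by $z_j$. Every page fetched then has at least $1-2\varepsilon$ times the largest PageRank among the discovered, unfetched pages, and the time bound is unchanged. The corollary also covers discarding the outgoing links of pages one page at a time, for instance while removing spam according to the current ranks.

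Inserting a link into an already fetched page is different, because it also lowers the other entries of the row. Theorem 1 applies, but each changed entry is an update, and the intermediate states contribute to $V$. There is thus no conflict with the lower bound of [10].

The term $V/\varepsilon$ cannot be improved in general.

**Proposition 1.** *Let $c\ge1/2$ and $1/q\le\varepsilon\le1/100$, where $q$ is an integer. There is a crawl with $O(q)$ pages and links on which any array satisfying (2) needs $\Omega(q/\varepsilon)$ writes. For every integer $k\ge\ln q$, there is also a sequence with $U,V=\Theta(kq)$ that needs $\Omega(V/\varepsilon)$ writes.*

**Proof.** Let a hub link to $q$ dangling leaves, and let $q$ pages link to the hub. Give $q$ further pages a link to the hub, one at a time. After $t$ of them have this link, each leaf has

$$w_j=1+\frac{c\,(1+c(q+t))}{q}\le4.$$

Consecutive values differ by at least $1/(4q)$, and two values served by the same estimate differ by at most $8\varepsilon$. Each leaf therefore needs at least $(q+1)/(32\varepsilon q+1)\ge1/(33\varepsilon)$ different estimates. This proves the first claim.

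For the second, remove and restore the last $q$ links $k$ times. The initial construction has variation $O(q\ln q)$. Each sweep adds $\Theta(q)$ to the variation and forces $\Omega(q/\varepsilon)$ writes. ∎

## 5 Conclusions

On any directed graph, all PageRanks can be kept to a prescribed relative accuracy at a cost determined, up to the factor $\Gamma$, by the number of updates and the movement of the visit counts. For a crawl, with fixed $\varepsilon$ and $1-c$ at least inverse polynomial, continuous update costs only a subpolynomial factor more than reading the graph once.

The bounds are amortized and asymptotic, and we have not tested the algorithms in practice. It remains open whether $\Gamma$ can be made polylogarithmic, and whether oscillations much smaller than $\varepsilon$ can be left out of $V$.

## Appendix: The proof of Theorem 2

The choice of the capacities $s_i$ rests on the following inequality.

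**Lemma 3.** *Let $A\ge0$ have spectral radius below one. Let $Z=(I-A)^{-1}$, $b>0$ and $x=bZ$. For weights $a_i\ge1$ with sum $|a|$, put $\omega=(a/x)^T$ and $\chi=Z\omega$. Then, for every $j$,*

$$\sum_i\frac{a_i}{\chi_i}Z_{ij}\le(1+\ln|a|)\,x_j.$$

**Proof.** Let $g$ be column $j$ of $Z$. Then $Ag\le g$, $A\chi=\chi-\omega$ and $\chi\ge\omega_jg$. Define the column vector $f$ by

$$f_i=g_i+g_i\ln\frac{\chi_i}{\omega_jg_i},$$

with $f_i=0$ when $g_i=0$. The inequality $1+\ln\lambda\le\lambda$ shows that for every $t>0$,

$$f\le t\chi+g\ln\frac1{t\omega_j}.\tag{14}$$

If $g_i>0$, take $t=g_i/\chi_i$. Then (14) is an equality in coordinate $i$, and the logarithm in it is nonnegative. Applying row $i$ of $A$ gives

$$(Af)_i\le t(\chi_i-\omega_i)+g_i\ln\frac1{t\omega_j}=f_i-\frac{\omega_ig_i}{\chi_i}.$$

If $g_i=0$, then $(Ag)_i=0$, so $(Af)_i=0$ and the resulting bound holds as well. Multiplying by $x_i$ and summing gives

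$$\sum_i\frac{a_ig_i}{\chi_i}\le x(I-A)f=bf.$$

Finally, $b\chi=|a|$ and $bg=x_j$. Taking $t=x_j/|a|$ in (14) yields $bf\le x_j+x_j\ln(|a|/a_j)$. ∎

**Proof of Theorem 2.** We show by induction on the depth $t$ that the estimate is a nondecreasing subsolution with $\tilde x\ge(1-8t\mu)x$. This factor is at least $1/2$, and depth zero is vacuous. We then bound the time.

*Step 1: the capacities stay small.* Fix a phase. All four operations preserve the fact that the current estimate is a subsolution, so $v$ is a subsolution at the start of the phase. Put $e^0=b^0+vA^0-v\ge0$. Since $v\ge\beta\mathbf 1$,

$$e^0Z^0=b^0Z^0-v\le\mu v.$$

In particular $v\le b^0Z^0\le2v$. Apply Lemma 3 to $(b^0,A^0)$. Since $\psi\ge\chi$ and $|a|<N$, we obtain

$$\sum_i\frac{a_i}{\psi_i}Z^0_{ij}\le2Hv_j,\qquad\text{and hence}\qquad sZ^0\le\mu v.\tag{15}$$

No operation decreases $e$, and raising $A_{ij}$ by $\Delta$ adds $v_i\Delta$ to $e_j$. With $Z=(I-A)^{-1}$, we therefore have throughout the phase

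$$e\ge v(A-A^0)_+,\qquad x=v+(e^0+e)Z.\tag{16}$$

If $f\ge0$ is a row vector with $fZ^0\le\mu v$, then

$$fZ=fZ^0+fZ^0(A-A^0)Z\le\mu(v+eZ)\le\mu x.$$

Thus $sZ\le\mu x$ and $e^0Z\le\mu x$ during the whole phase.

It follows that the inner solution satisfies $y\le(s+e)Z\le2x$. Also

$$\frac1{R\beta}\le\psi_i\le\frac N{\alpha\beta},\tag{17}$$

so $s_i\ge\mu\alpha\beta/(4HN)$. The inner system therefore meets the assumptions with $R$ multiplied by $8HN/(\mu\alpha)$. We will take $\kappa=O(L_0)$, so $\ln(NR/\alpha)=O(L_0^2)$ at every depth. By (17), $\hat\psi$ is obtained from one transposed solve with error $1/(R\beta)$, by adding that error to each entry. All solves cost $L_0^{O(1)}$ times the size.

*Step 2: correctness.* Let $S=\{i:\theta_i>0\}$, and let $s_S$ equal $s$ on $S$ and zero elsewhere. For $i\in S$, the halving rule and the monotonicity of $\tilde y$ give $(1-\theta_i)\tilde y_i\ge2s_i$. The vector $\tilde y$ is a subsolution of (6), even while some increases have not yet been passed on. Therefore

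$$\tilde y\Theta+s_S\le e+\tilde y\Theta A.\tag{18}$$

Outside $S$ this inequality is trivial. It shows that $\tilde x=v+\tilde y\Theta$ is a subsolution, and that

$$s_SZ\le eZ.\tag{19}$$

The estimate is nondecreasing within a phase because $\tilde y$ and $\theta$ are. It is nondecreasing between phases by the choice of $v$.

When the halving loop stops, $(1-\theta_i)y_i\le8s_i$ for all $i$. This includes the indices omitted from the inner instance, for which $y_i=s_i$. By (6), $e\le y\Theta(I-A)+7s$. Then (16) and Step 1 give

$$x\le v+y\Theta+7sZ+e^0Z\le v+y\Theta+8\mu x.$$

By induction,

$$\tilde x\ge(1-8(t-1)\mu)(v+y\Theta)\ge(1-8t\mu)x.$$

If a new phase is started instead, the new vector $v$ is at least $(1-\mu)x$.

*Step 3: few indices forward mass.* Consider the first $T$ operations of one instance. Its size is at most $T$, and it has at most $T+1$ phases. For the analysis, close the last phase as though another were about to begin. We claim that

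$$\sum_{\text{phases}}a(S)\le L_0^{O(1)}T,\tag{20}$$

where $a(S)=\sum_{i\in S}a_i$ and $S$ is taken at the end of the phase.

Fix a phase with $T_*$ operations, and let primes denote values at the start of the next phase. Then $v'\ge v$ and $a'\ge a$. Put

$$\Phi=1+\sum_ja'_j\ln\frac{v'_j}{v_j},\qquad\rho_i=\frac{\psi'_i}{\psi_i}.$$

By (16), $eZ'\le v'-v+(\mu\beta/N)\mathbf 1$. Together with (19), this gives

$$s_S\psi'\le e\psi'=\sum_j\frac{a'_j(eZ')_j}{v'_j}\le\Phi.\tag{21}$$

Each $v_j$ increases within $[\beta,R\beta]$, so $\sum_{\text{phases}}\Phi\le T+1+T\ln R$.

We have $1\le\rho_i+(\ln(1/\rho_i))_+$ and $a_i\le(4H/\mu)s_i\psi_i$. Thus (21) implies

$$a(S)\le\frac{4H}\mu\,\Phi+\sum_ia_i\Bigl(\ln\frac1{\rho_i}\Bigr)_+.\tag{22}$$

The last sum measures how far $\psi$ falls. We bound it through how far $\psi$ can rise. We have

$$(I-A^0)\psi'=(a'/v')^T+(A'-A^0)\psi',\qquad(I-A^0)\psi=(a/v)^T,$$

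and therefore

$$(\psi'-\psi)_+\le Z^0\Bigl[\bigl((a'-a)/v\bigr)^T+(A'-A^0)_+\psi'\Bigr].$$

Multiply coordinate $i$ by $a_i/\psi_i$ and sum. By (15), (16) and (21),

$$\sum_ia_i(\ln\rho_i)_+\le\sum_ia_i(\rho_i-1)_+\le2H\,(T_*+e\psi')\le2H\,(T_*+\Phi).\tag{23}$$

For a fixed index $i$, the weight $a_i$ is nondecreasing from phase to phase. By (17), $\ln(R\beta\psi_i)$ stays in $[0,\ln(NR/\alpha)]$. Summation by parts therefore bounds $\sum_{\text{phases}}a_i\ln(1/\rho_i)$ by the final value of $a_i$ times $\ln(NR/\alpha)$. Since $(\ln(1/\rho))_+=\ln(1/\rho)+(\ln\rho)_+$, inequality (23) gives

$$\sum_{\text{phases}}\sum_ia_i\Bigl(\ln\frac1{\rho_i}\Bigr)_+\le T\ln\frac{NR}\alpha+2H\Bigl(T+\sum_{\text{phases}}\Phi\Bigr).$$

Summing (22) over the phases now proves (20).

*Step 4: the running time.* In one phase, the inner system has at most $a(S)+T_*$ entries. Each of its indices is an endpoint of such an entry or has $e_j>0$. Its size is thus $O(a(S)+T_*)$.

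A phase is ended only when this size would reach $K^{t-1}$. Starting the next phase costs $K^tL_0^{O(1)}$, which is at most $KL_0^{O(1)}(a(S)+T_*)$.

Each $1-\theta_i$ is halved $O(L_0^2)$ times in a phase, because $1-\theta_i\ge2s_i/\tilde y_i$ on $S$. The inner instance therefore receives $O(L_0^2)(a(S)+T_*)$ operations. The halving test need only be repeated where $\tilde y_i$ or $\theta_i$ has changed.

Let $C_t$ be the expected amortized cost of an operation at depth $t$, including the listing of changed entries. By (20),

$$C_t\le L_0^{O(1)}(K+C_{t-1}),\qquad C_0=0.$$

Hence $C_\kappa\le N^{1/\kappa}L_0^{O(\kappa)}$. The choice $\kappa=\lceil\sqrt{\ln N/\ln L_0}\,\rceil$ completes the proof. ∎
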